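\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bA}{\mathbf{A}}
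\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\tophi}{\xrightarrow{\Phi}}

\begin{document}

\title{On the Solvability of the Dirac--Frenkel Variational Principle\\ in Tensor Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Falc\'o, Hackbusch and Nouy extended the Dirac--Frenkel principle to tensors of fixed Tucker rank in reflexive, strictly convex tensor Banach spaces. Their result determines the velocity of the reduced model at each point, but it does not provide a trajectory. We study when a trajectory exists. We assume that the factors are real Banach spaces, that the tensor product and a separating family of partial contractions are continuous, and that the vector field is locally Lipschitz. Without reflexivity or strict convexity, we show that for every $\kappa>1$ there is a curve of fixed rank whose residual is at most $\kappa$ times the minimal one, on a time interval independent of $\kappa$. On short intervals such curves are quasi-optimal, with a constant tending to $\kappa$. The exact principle, $\kappa=1$, is locally solvable under a further condition of Kadec--Klee type, which holds in $\ell^p(\mathbb{N}^d)$ and in $W^{s,p}((0,1)^d)$ for $1\le p<\infty$ and $0<s<1$. Some further condition is needed: for $1<p<\infty$, $p\neq2$, and every admissible non-zero rank, we construct a bounded linear vector field on $L^p((0,1)^d)$ and an initial value for which the Dirac--Frenkel equation has no solution on any time interval.
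\end{abstract}

\section{Introduction}

Evolution equations in many variables can rarely be solved on a full tensor grid. A standard remedy is to let the approximate solution move in a set of tensors of fixed rank. The Dirac--Frenkel variational principle prescribes the motion: among the velocities tangent to that set, one takes the closest to the vector field. In quantum dynamics this leads to the time-dependent Hartree method and its multi-configuration variants, and in numerical analysis to dynamical low-rank approximation \cite{KL1}.

\bigskip

In a Hilbert space the closest tangent vector is given by an orthogonal projection which depends smoothly on the base point, and the existence theory is well developed. It covers the multi-configuration Hartree and Hartree--Fock equations \cite{KL2,BCMT}, random and stochastic equations \cite{KN,KNZ}, and parabolic problems \cite{BEKU,BEU}. Oblique linear projections have also been used in finite dimension \cite{Dektor}. The principle was carried over to Banach spaces by Falc\'o, Hackbusch and Nouy \cite{FHN}. For norms dominating the injective norm, they showed that the tensors of fixed Tucker rank form an immersed submanifold \cite[Theorem 4.14]{FHN}. If the ambient space is also reflexive and strictly convex, this associates with $\dot\bu=\bF(t,\bu)$ the reduced model
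\begin{equation}\label{DF}
\dot\bv(t)=\cP_{\bv(t)}\big(\bF(t,\bv(t))\big),\qquad \bv(0)=\bv_0,
\end{equation}
where $\cP_\bv$ is the metric projection onto the tangent space at $\bv$. Their Theorem 5.2 characterises the right-hand side variationally, and tree-based formats are treated in \cite{FHN2}. These results do not assert that \eqref{DF} has a solution, and we know of no existence theorem for it in an infinite-dimensional space with a non-Hilbert norm. There are two obstacles.
\begin{enumerate}
\item[(a)] The metric projection is nonlinear and in general not Lipschitz (see \cite{HK} for its smoothness), so Picard iteration is not available.
\item[(b)] Continuity of the right-hand side is not enough, because Peano's theorem fails in infinite dimension \cite{Yorke,Godunov}.
\end{enumerate}

This leaves three questions. Is \eqref{DF} solvable under the hypotheses of \cite{FHN}? If not, in which spaces is it solvable? And what remains of the principle in a general tensor Banach space, where a closest tangent vector need not exist? We address them in the following order.

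\begin{itemize}
\item Sect.~\ref{sec:manifold} fixes the setting, which includes the Tucker and hierarchical Tucker formats. The factors are real Banach spaces, and we assume throughout that the tensor product map and a separating family of partial contractions are continuous. The second requirement follows from domination of the injective norm. Our geometric tool is a local retraction, which also gives back the complementation of the tangent spaces.

\item Sect.~\ref{sec:approx} contains two substitutes for the missing Lipschitz estimate. The set of near-best tangent vectors is Lipschitz in the Hausdorff distance. Under a condition (A) of Kadec--Klee type, the metric projection is moreover Lipschitz with respect to a measure of non-compactness.

\item Sect.~\ref{sec:existence} gives the existence results, for a locally Lipschitz field to which the generator of a tensor product semigroup may be added. For every $\kappa>1$, the principle can be satisfied up to the factor $\kappa$, on an interval independent of $\kappa$ (Theorem~\ref{thm:near}). Under (A) it can be satisfied exactly (Theorem~\ref{thm:exact}). This applies to $\ell^p(\mathbb{N}^d)$ and $W^{s,p}((0,1)^d)$ for $1\le p<\infty$ and $0<s<1$. Neither theorem needs reflexivity or strict convexity. On a short interval $[0,\tau]$ all these curves are quasi-optimal, with constant $\kappa+O(\tau)$ (Theorem~\ref{thm:quasi}).

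\item Sect.~\ref{sec:Lp} answers the first question in the negative, and so shows that the range $\kappa>1$ in Theorem~\ref{thm:near} is optimal. For $1<p<\infty$, $p\neq 2$, the space $L^p((0,1)^d)$ satisfies all the hypotheses of \cite[Theorem 5.2]{FHN}. Nevertheless, for each admissible non-zero rank, \eqref{DF} has no solution for a suitable bounded, linear, autonomous field and a suitable $\bv_0$ (Theorem~\ref{thm:none}). The rank-one case is the time-dependent Hartree method.
\end{itemize}

\section{Tensors of fixed rank in a tensor Banach space}\label{sec:manifold}

\subsection{Tensor spaces and tensor formats}

Let $D=\{1,\dots,d\}$ with $d\ge2$, and let $V_\alpha$, $\alpha\in D$, be real Banach spaces. We fix a norm $\|\cdot\|$ on the algebraic tensor space $\mathbf V_D={}_a\bigotimes_{\alpha\in D}V_\alpha$ and write $\X$ for the completion.

\begin{definition}
We say that $\X$ satisfies \emph{condition} (T) if the following holds.
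\begin{enumerate}
\item[(T1)] The tensor product map $V_1\times\dots\times V_d\to\X$ is continuous.
\item[(T2)] There are linear subspaces $\Phi_\alpha\subset V_\alpha^*$, separating the points of $V_\alpha$, such that
\[
id_\alpha\otimes\bigotimes_{\beta\ne\alpha}\varphi_\beta:(\mathbf V_D,\|\cdot\|)\longrightarrow V_\alpha
\]
is bounded for all $\alpha\in D$ and $\varphi_\beta\in\Phi_\beta$.
\end{enumerate}
\end{definition}

These contractions extend to $\X$, and so do the functionals $\bigotimes_\alpha\varphi_\alpha$ with $\varphi_\alpha\in\Phi_\alpha$. We denote the set of these functionals by $\Phi$, and write $\bu_n\tophi\bu$ if $\varphi(\bu_n)\to\varphi(\bu)$ for all $\varphi\in\Phi$.

\begin{example}\label{ex:T}
For the injective norm $\|\cdot\|_\vee$, the Hahn--Banach theorem gives
\[
\Big\|\Big(id_\alpha\otimes\bigotimes_{\beta\ne\alpha}\varphi_\beta\Big)\bu\Big\|_{V_\alpha}\le\|\bu\|_\vee\prod_{\beta\neq\alpha}\|\varphi_\beta\|.
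\]
Hence the assumption $\|\cdot\|_\vee\lesssim\|\cdot\|$ of \cite{FHN} implies (T2) with $\Phi_\alpha=V_\alpha^*$. In particular $C([0,1]^d)$, $L^p((0,1)^d)$ and $\ell^p(\mathbb N^d)$ satisfy (T) for $1\le p<\infty$.

Next, let $0<s<1$ and $1\le p<\infty$. We always give $W^{s,p}((0,1)^d)$ the norm
\[
\|u\|^p=\int|u(x)|^p\,dx+\iint\frac{|u(x)-u(y)|^p}{|x-y|^{d+sp}}\,dx\,dy .
\]
Polynomials are dense in this space. By the Fubini property (see \cite[2.5.13]{Triebel}), the norm is equivalent to the sum over the $d$ directions of the norms of $L^p((0,1)^{d-1};W^{s,p}(0,1))$. Thus (T) holds with $V_\alpha=W^{s,p}(0,1)$ and $\Phi_\alpha=L^\infty(0,1)$.
\end{example}

Let $\rr=(r_\alpha)_{\alpha\in D}$ be a tuple of positive integers and put $\R^\rr=\bigotimes_\alpha\R^{r_\alpha}$. For $C\in\R^\rr$, let $\mathcal M_\alpha(C)$ be its unfolding with $r_\alpha$ rows and $n_\alpha=\prod_{\beta\ne\alpha}r_\beta$ columns. Let $\R^\rr_*$ be the open set on which $\operatorname{rank}\mathcal M_\alpha(C)=r_\alpha$ for all $\alpha$. The rank $\rr$ is admissible if this set is non-empty. By (T1), the multilinear map
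\[
\mu(L,C)=\Big(\bigotimes_{\alpha\in D}L_\alpha\Big)C\in\X,\qquad L=(L_\alpha)_{\alpha\in D},\quad L_\alpha\in\mathcal L(\R^{r_\alpha},V_\alpha),
\]
is continuous, and therefore smooth. To treat several formats at once we constrain the core $C$, as is done for Hilbert spaces in \cite[Section 4]{BEU}.

\begin{definition}\label{def:M}
Let $\mathcal C$ be a non-empty smooth embedded submanifold of $\R^\rr_*$ which is invariant under all maps $\bigotimes_\alpha G_\alpha$ with $G_\alpha\in\mathrm{GL}(\R^{r_\alpha})$. We put
\[
\M=\{\mu(L,C): C\in\mathcal C,\ L_\alpha\text{ injective for all }\alpha\}.
\]
The \emph{tangent space} $\Z(\bv)$ at $\bv=\mu(L,C)\in\M$ consists of the tensors
\begin{equation}\label{tangent}
\mu(L,\dot C)+\sum_{\alpha\in D}\Big(\dot L_\alpha\otimes\bigotimes_{\beta\ne\alpha}L_\beta\Big)C,\qquad \dot C\in\mathbb T_C(\mathcal C),\quad \dot L_\alpha\in\mathcal L(\R^{r_\alpha},V_\alpha).
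\end{equation}
\end{definition}

The range of $L_\alpha$ is the minimal subspace $U_\alpha^{\min}(\bv)$. Two representations of $\bv$ therefore differ by changes of basis in the spaces $\R^{r_\alpha}$, and they give the same $\Z(\bv)$. For $\mathcal C=\R_*^\rr$ we obtain the Tucker manifold $\M_\rr(\mathbf V_D)$ and the space $\Z^{(D)}(\bv)$ of \cite{FHN}. Cores of fixed hierarchical rank also form a submanifold \cite{UV}, and they give the hierarchical Tucker format. From now on $\M$ is any set as in Definition~\ref{def:M}.

\subsection{A local retraction}

Fix $\bv_0\in\M$ and let $\B_\rho$ be the closed ball of $\X$ with centre $\bv_0$ and radius $\rho$. The map constructed next is a version of the formula which recovers a Tucker tensor from some of its fibres \cite{CC}, with functionals in place of indices.

\begin{proposition}\label{prop:R}
Assume \textup{(T)}. There are $\rho>0$, $\Lambda\ge1$, an open set $\mathcal O\supset\B_\rho$ and a smooth map $R:\mathcal O\to\X$, with derivative $Q:\mathcal O\to\mathcal L(\X,\X)$, such that:
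\begin{enumerate}
\item[(a)] $R(\mathcal O)\subset\M$, and $R(\bv)=\bv$ for $\bv\in\M\cap\mathcal O$;
\item[(b)] $Q(\bv)$ is a projection onto $\Z(\bv)$ for $\bv\in\M\cap\mathcal O$;
\item[(c)] $R$ and $Q$ are $\Lambda$-Lipschitz on $\B_\rho$;
\item[(d)] if $\bu_n,\bu\in\B_\rho$, $\bu_n\tophi\bu$ and $\bq_n\tophi\bq$, then $Q(\bu_n)\bq_n\tophi Q(\bu)\bq$.
\end{enumerate}
In particular $\M\cap\B_\rho$ is closed, and the tangent spaces are closed and complemented.
\end{proposition}

\begin{proof}
Write $\bv_0=\mu(L^0,C^0)$. Since $\Phi_\alpha$ separates points, there is $B_\alpha:V_\alpha\to\R^{r_\alpha}$ with components in $\Phi_\alpha$ and $B_\alpha L^0_\alpha=id$. By (T2), the linear maps
\[
C(\bu)=\Big(\bigotimes_{\alpha}B_\alpha\Big)\bu\in\R^\rr,\qquad
K_\alpha(\bu)=\Big(id_\alpha\otimes\bigotimes_{\beta\ne\alpha}B_\beta\Big)\bu\in V_\alpha\otimes\R^{n_\alpha}=\mathcal L(\R^{n_\alpha},V_\alpha)
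\]
are bounded on $\X$, and $B_\alpha K_\alpha(\bu)=\mathcal M_\alpha(C(\bu))$. Choose an open neighbourhood $\mathcal N\subset\R_*^\rr$ of $C^0$ and a smooth map $\varrho:\mathcal N\to\mathcal C$ which is the identity on $\mathcal C\cap\mathcal N$. On $\mathcal O=\{\bu:C(\bu)\in\mathcal N\}$ define
\begin{equation}\label{R}
L_\alpha(\bu)=K_\alpha(\bu)\,\mathcal M_\alpha(C(\bu))^+,\qquad R(\bu)=\mu\big(L(\bu),\varrho(C(\bu))\big),
\end{equation}
where $E^+=E^T(EE^T)^{-1}$. These maps are smooth, so (c) holds for small $\rho$. From $B_\alpha L_\alpha(\bu)=id$ we see that $L_\alpha(\bu)$ is injective, and so $R(\bu)\in\M$.

Let $\bv=\mu(L,C)\in\M\cap\mathcal O$. Since $C(\bv)=(\bigotimes_\alpha B_\alpha L_\alpha)C$ belongs to $\R_*^\rr$, each $B_\alpha L_\alpha$ is invertible. After a change of basis we may assume $B_\alpha L_\alpha=id$. Then $C(\bv)=C$ and $K_\alpha(\bv)=L_\alpha\mathcal M_\alpha(C)$. Hence $L_\alpha(\bv)=L_\alpha$ and $R(\bv)=\bv$, which proves (a).

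By the chain rule, $Q(\bv)$ maps into $\Z(\bv)$. Every tensor \eqref{tangent} is the velocity at $\bv$ of a smooth curve in $\M$, and $R$ fixes that curve near $\bv$. So $Q(\bv)$ is the identity on $\Z(\bv)$, which proves (b).

Finally, let $\varphi=\bigotimes_\alpha\varphi_\alpha\in\Phi$. By \eqref{R}, $\varphi(R(\bu))=\Psi(P\bu)$, where $P\bu=(C(\bu),(\varphi_\alpha\circ K_\alpha(\bu))_{\alpha})$ and $\Psi$ is smooth on the open set where the first argument lies in $\mathcal N$. The linear map $P$ has finitely many components, all in $\Phi$. Now (d) follows from $\varphi(Q(\bu)\bq)=\Psi'(P\bu)P\bq$.
\end{proof}

\section{Best and near-best approximation from the tangent spaces}\label{sec:approx}

In this section we assume (T) and keep the notation of Proposition~\ref{prop:R}. For $\bv\in\M$, $\ff\in\X$ and $\kappa\ge1$ put
\[
\delta(\bv,\ff)=\inf_{\bq\in\Z(\bv)}\|\ff-\bq\|,\qquad
\cP^\kappa_\bv(\ff)=\{\bq\in\Z(\bv):\|\ff-\bq\|\le\kappa\,\delta(\bv,\ff)\}.
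\]
The set $\cP^\kappa_\bv(\ff)$ is closed and convex, it is non-empty if $\kappa>1$, and its elements have norm at most $(1+\kappa)\|\ff\|$. When $\cP^1_\bv(\ff)$ is a single point, that point is the metric projection $\cP_\bv(\ff)$.

\subsection{Lipschitz dependence of near-best approximations}

Part (c) of the next lemma uses the familiar device of moving towards a strictly feasible point of a convex constraint.

\begin{lemma}\label{lem:lip}
Let $\bv,\bw\in\M\cap\B_\rho$ and $\|\ff\|,\|\bg\|\le M$. Put $\varepsilon=\|\ff-\bg\|+2\Lambda M\|\bv-\bw\|$.
\begin{enumerate}
\item[(a)] $|\delta(\bv,\ff)-\delta(\bw,\bg)|\le\varepsilon$.
\item[(b)] If $\kappa\ge1$ and $\bq\in\cP_\bv^\kappa(\ff)$, then $\bq_1=Q(\bw)\bq\in\Z(\bw)$ satisfies
\[
\|\bq_1-\bq\|\le\kappa\varepsilon,\qquad\|\bg-\bq_1\|\le\kappa\,\delta(\bw,\bg)+3\kappa\varepsilon .
\]
\item[(c)] If $\kappa>1$, the Hausdorff distance between $\cP^\kappa_\bv(\ff)$ and $\cP^\kappa_\bw(\bg)$ is at most $\big(\kappa+\frac{12\kappa^2}{\kappa-1}\big)\varepsilon$.
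\end{enumerate}
\end{lemma}

\begin{proof}
For $\bq\in\Z(\bv)$ we have
\[
\|Q(\bw)\bq-\bq\|=\|(Q(\bw)-Q(\bv))\bq\|\le\Lambda\|\bv-\bw\|\,\|\bq\|.
\]
Only vectors with $\|\bq\|\le2M$ matter in the infimum defining $\delta(\bv,\ff)$. Thus $\delta(\bw,\bg)\le\delta(\bv,\ff)+\varepsilon$, and (a) follows by symmetry. In (b) we have $\|\bq\|\le2\kappa M$, which gives the first inequality. The second follows from the first, from (a) and from the triangle inequality.

To prove (c), take $\bq$ and $\bq_1$ as in (b), and put $\delta=\delta(\bw,\bg)$, $\eta=3\kappa\varepsilon$ and $b=(\kappa-1)/2$. By symmetry, it suffices to find $\bq'\in\cP_\bw^\kappa(\bg)$ with $\|\bq'-\bq_1\|\le2\kappa\eta/b$. If $\delta=0$, take $\bq'=\bg$. Otherwise choose $\bq_2\in\Z(\bw)$ with $\|\bg-\bq_2\|\le(\kappa-b)\delta$, and set
\[
\bq'=(1-\theta)\bq_1+\theta\bq_2,\qquad\theta=\frac{\eta}{\eta+b\delta}.
\]
Then $\|\bg-\bq'\|\le\kappa\delta+(1-\theta)\eta-\theta b\delta=\kappa\delta$, and $\|\bq'-\bq_1\|\le\theta(2\kappa\delta+\eta)\le2\kappa\eta/b$.
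\end{proof}

\subsection{A compactness property of best approximations}

The constant in Lemma~\ref{lem:lip}(c) blows up as $\kappa\to1$. An estimate survives in this limit under the following condition, which is a relaxed form of property $(m_p)$ of Kalton and Werner \cite{KW}.

\begin{definition}
A space $\X$ with (T) satisfies \emph{condition} (A) if the following holds.
\begin{enumerate}
\item[(A1)] $\Phi$ separates the points of $\X$, and every sequence in the closed unit ball has a subsequence which $\Phi$-converges to a point of that ball.
\item[(A2)] There is $\gamma\ge1$ such that, for bounded sequences with $\bx_n\tophi\bx$ and $\by_n\tophi\bx$,
\[
\limsup_n\big(\|\bx_n\|-\|\by_n\|\big)\le0\quad\Longrightarrow\quad\limsup_n\|\bx_n-\bx\|\le\gamma\limsup_n\|\by_n-\bx\|.
\]
\end{enumerate}
\end{definition}

\begin{example}\label{ex:A}
Condition (A) is trivial in finite dimension, for any norm. In general, (A2) holds with $\gamma=1$ if, for some $1\le p<\infty$, all bounded sequences $\bx_n\tophi\bx$ satisfy
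\begin{equation}\label{BL}
\|\bx_n\|^p=\|\bx\|^p+\|\bx_n-\bx\|^p+o(1).
\end{equation}
By the Brezis--Lieb lemma \cite{BL}, this identity holds for bounded, almost everywhere convergent sequences in any Lebesgue space. We obtain (A) in the following cases.
\begin{enumerate}
\item[(a)] $\X$ is a Hilbert space with (T) whose points are separated by $\Phi$. On bounded sets, $\Phi$-convergence is then weak convergence, and \eqref{BL} holds with $p=2$.
\item[(b)] $\X=\ell^p(\mathbb N^d)$, $1\le p<\infty$. If $\Phi_\alpha$ consists of the finitely supported sequences, $\Phi$-convergence is pointwise convergence. A diagonal argument and Fatou's lemma give (A1).
\item[(c)] $\X=W^{s,p}((0,1)^d)$, $0<s<1$, $1\le p<\infty$. The embedding into $L^p$ is compact, and with Fatou's lemma this gives (A1). It also shows that a bounded $\Phi$-convergent sequence converges in $L^p$. Each of its subsequences thus has a further subsequence along which both the functions and the quotients $(u(x)-u(y))/|x-y|^{s+d/p}$ converge almost everywhere. This gives \eqref{BL}.
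\end{enumerate}
\end{example}

For a bounded set $E\subset\X$, let $\chi(E)$ be the infimum of the $r>0$ such that finitely many balls of radius $r$ cover $E$. This is the Hausdorff measure of non-compactness. It is monotone, subadditive and homogeneous, it is unchanged by taking closed convex hulls, and it vanishes exactly on relatively compact sets. If $\chi(E)>\theta>0$, then $E$ contains an infinite $\theta$-separated set, and every such set has $\chi\ge\theta/2$.

\begin{lemma}\label{lem:chi}
Assume \textup{(A)}. Let $\bv_n\in\M\cap\B_\rho$, $\|\ff_n\|\le M$ and $\bq_n\in\cP^{\kappa_n}_{\bv_n}(\ff_n)$, where $1\le\kappa_n\le2$ and $\kappa_n\to1$. Then
\[
\chi(\{\bq_n\})\le4(\gamma+1)\,\chi(\{\ff_n\})+12\gamma\Lambda M\,\chi(\{\bv_n\}).
\]
\end{lemma}

\begin{proof}
Let $0<\theta<\chi(\{\bq_n\})$, $a>\chi(\{\ff_n\})$ and $b>\chi(\{\bv_n\})$. Passing to a subsequence, we may assume that the $\bq_n$ are $\theta$-separated, that the $\ff_n$ lie in one ball of radius $a$, and that the $\bv_n$ lie in one ball of radius $b$. By (A1) we may also assume $\bq_n\tophi\bq$, $\ff_n\tophi\ff$ and $\bv_n\tophi\bv$. Again by (A1), closed balls are closed under $\Phi$-limits of sequences. Therefore
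\[
\bv\in\B_\rho,\qquad\|\bq\|\le3M,\qquad\|\ff_n-\ff\|\le2a,\qquad\|\bv_n-\bv\|\le2b.
\]
From $Q(\bv_n)\bq_n=\bq_n$ and Proposition~\ref{prop:R}(d) we get $Q(\bv)\bq=\bq$. Hence the vectors $\bq_n'=Q(\bv_n)\bq\in\Z(\bv_n)$ satisfy $\bq_n'\tophi\bq$ and $\|\bq_n'-\bq\|\le6\Lambda Mb$.

The bounded sequences $\bx_n=\ff_n-\bq_n$ and $\by_n=\ff_n-\bq_n'$ have the same $\Phi$-limit $\ff-\bq$, and $\|\bx_n\|\le\kappa_n\|\by_n\|$. By (A2),
\[
\theta/2\le\limsup_n\|\bq_n-\bq\|\le2a+\gamma(2a+6\Lambda Mb).
\]
This proves the lemma.
\end{proof}

\begin{corollary}\label{cor:cont}
Under \textup{(A)}, the set $\cP^1_\bv(\ff)$ is non-empty for $\bv\in\M\cap\B_\rho$ and $\ff\in\X$. If $\X$ is also strictly convex, it is a single point, which depends continuously on $(\bv,\ff)$.
\end{corollary}

\begin{proof}
Suppose that $(\bv_n,\ff_n)\to(\bv,\ff)$ in Lemma~\ref{lem:chi}. Then $\{\bq_n\}$ is relatively compact. Its cluster points lie in $\cP_\bv^1(\ff)$, by $Q(\bv_n)\bq_n=\bq_n$ and Lemma~\ref{lem:lip}(a). Taking $\kappa_n>1$ gives existence. Strict convexity gives uniqueness, and then $\kappa_n=1$ gives continuity.
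\end{proof}

\section{Existence for the Dirac--Frenkel variational principle}\label{sec:existence}

\subsection{The reduced model}

We consider the equation
\begin{equation}\label{full}
\dot\bu=\bG\bu+\bF(t,\bu),\qquad\bu(0)=\bu_0,
\end{equation}
under the following assumptions, which are in force throughout this section together with (T).
\begin{enumerate}
\item[(F)] $\bF:[0,\infty)\times\X\to\X$ is continuous. Near each point of its domain it is Lipschitz in the second variable, with a constant independent of $t$.
\item[(G)] $\bG$ generates a strongly continuous semigroup $\bS(t)$ on $\X$. On $\mathbf V_D$ we have $\bS(t)=\bigotimes_\alpha S_\alpha(t)$, where $S_\alpha$ is a strongly continuous semigroup on $V_\alpha$.
\end{enumerate}
The case $\bG=0$ is the ordinary differential equation of \cite[Section 5.1]{FHN}. Another example is a reaction--diffusion equation with polynomial nonlinearity and Neumann conditions in $C([0,1]^d)$.

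If the minimal subspaces of $\bv\in\M$ lie in the domains of the generators of the $S_\alpha$, then $\bG\bv\in\Z(\bv)$, and so $\cP^\kappa_\bv(\bG\bv+\ff)=\bG\bv+\cP^\kappa_\bv(\ff)$. Thus only $\bF$ has to be projected, as in \cite{KL2}. For $\bq\in L^1(0,\tau;\X)$ we put
\[
\by_\bq(t)=\bS(t)\bv_0+\int_0^t\bS(t-s)\bq(s)\,ds .
\]

\begin{definition}
We call $\bq$ \emph{admissible} if $\by_\bq$ takes its values in $\M$ and $\bq(t)\in\Z(\by_\bq(t))$ almost everywhere. For $\kappa\ge1$, the curve $\bv=\by_\bq$ is a \emph{$\kappa$-solution} on $[0,\tau]$ if $\bq$ is admissible and
\begin{equation}\label{kappa}
\|\bq(t)-\bF(t,\bv(t))\|\le\kappa\inf_{\bp\in\Z(\bv(t))}\|\bp-\bF(t,\bv(t))\|\quad\text{for almost every }t.
\end{equation}
\end{definition}

For $\bG=0$ we have $\bq=\dot\bv$. Tangency is then automatic, as one sees by differentiating the local identity $R(\bv(t))=\bv(t)$, and the $1$-solutions are the solutions of \eqref{DF}.

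We now fix some local constants. The map $(t,\bu)\mapsto S_\alpha(t)L_\alpha(\bu)\in\mathcal L(\R^{r_\alpha},V_\alpha)$ is continuous, and its value at $(0,\bv_0)$ is injective. So, after decreasing $\rho$ and increasing $\Lambda$, there are $\tau_0,M>0$ such that for $t\le\tau_0$ and $\bu,\bu'\in\B_\rho$,
\begin{equation}\label{const}
\begin{gathered}
\bS(t)R(\bu)\in\M,\qquad\|\bS(t)\|\le\Lambda,\\
\|\bF(t,\bu)\|\le M,\qquad\|\bF(t,\bu)-\bF(t,\bu')\|\le\Lambda\|\bu-\bu'\|.
\end{gathered}
\end{equation}

\subsection{Existence up to an arbitrary factor $\kappa>1$}

The first lemma adapts the classical distance argument for flow-invariant sets \cite{Brezis}.

\begin{lemma}\label{lem:inv}
There is $0<\rho_1\le\rho/\Lambda$ with the following property. If $\bq\in C([0,\tau];\X)$ satisfies $\by_\bq(t)\in\B_{\rho_1}$ and $\bq(t)\in\Z(R(\by_\bq(t)))$ for all $t$, then $\by_\bq(t)\in\M$ for all $t$.
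\end{lemma}

\begin{proof}
For large $\omega$, the formula $|\bx|=\sup_{h\ge0}e^{-\omega h}\|\bS(h)\bx\|$ defines an equivalent norm with $|\bS(h)\bx|\le e^{\omega h}|\bx|$. Write $\by=\by_\bq$ and consider the continuous function
\[
g(t)=\inf_{\bw\in\M}|\by(t)-\bw|.
\]
Since $\bv_0$ is a competitor, for small $\rho_1$ the infimum may be restricted to $\bw\in\M\cap\B_{\rho/2}$. Fix $t<\tau$, put $\bp=\bq(t)$, and take such a $\bw$. We have $R(\by(t))\in\B_\rho$ and $R(\bw)=\bw$, so
\[
\|\bp-Q(\bw)\bp\|=\|\big(Q(R(\by(t)))-Q(\bw)\big)\bp\|\le\Lambda^2\|\bp\|\,\|\by(t)-\bw\|.
\]
For small $h>0$ we also have
\[
\|R(\bw+h\bp)-\bw-hQ(\bw)\bp\|\le\Lambda h^2\|\bp\|^2,\qquad\by(t+h)=\bS(h)(\by(t)+h\bp)+o(h).
\]
By \eqref{const}, the point $\bS(h)R(\bw+h\bp)$ lies in $\M$. Comparing $\by(t+h)$ with it gives
\[
g(t+h)\le e^{\omega h}(1+ch)\,|\by(t)-\bw|+o(h).
\]
Here $c$ is independent of $t$ and $\bw$, and the remainder is uniform in $\bw$. Taking the infimum over $\bw$, we find that the upper right Dini derivative of $g$ is at most $(\omega+c)g$. Since $g(0)=0$, it follows that $g=0$. The lemma follows because $\M\cap\B_\rho$ is closed.
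\end{proof}

We treat \eqref{kappa} as a Lipschitz differential inclusion, in the manner of Filippov \cite{Filippov}. Two classical results are needed. By Michael's theorem \cite{Michael}, a lower semicontinuous map from an interval to the non-empty closed convex subsets of a Banach space has a continuous selection. By Nadler's theorem \cite{Nadler}, if a map $\mathcal T$ from a complete metric space to its non-empty closed bounded subsets is a strict contraction for the Hausdorff distance, then $x\in\mathcal T(x)$ for some $x$.

\begin{theorem}\label{thm:near}
Assume \textup{(T)}, \textup{(F)} and \textup{(G)}, and let $\bv_0\in\M$. There is $\tau>0$ such that for every $\kappa>1$ there exists a $\kappa$-solution $\bv=\by_\bq$ on $[0,\tau]$, with $\bq$ continuous and \eqref{kappa} valid for every $t$. If $\bG=0$, this solution is of class $C^1$.
\end{theorem}

\begin{proof}
It suffices to consider $\kappa\le2$. Choose $0<\tau\le\tau_0$ with
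\begin{equation}\label{tau}
\sup_{t\le\tau}\|\bS(t)\bv_0-\bv_0\|+3\Lambda M\tau<\rho_1 .
\end{equation}
Let $\mathcal K$ be the set of $\bq\in C([0,\tau];\X)$ with $\|\bq(t)\|\le3M$ for all $t$. For $\bq\in\mathcal K$, the curve $\by_\bq$ stays in $\B_{\rho_1}$, and so $\bw_\bq=R\circ\by_\bq$ stays in $\M\cap\B_\rho$. Put
\[
\Gamma_\bq(t)=\cP^\kappa_{\bw_\bq(t)}\big(\bF(t,\bw_\bq(t))\big).
\]
By Lemma~\ref{lem:lip}(c), $\Gamma_\bq$ is continuous in $t$ for the Hausdorff distance $d_H$. Moreover, there is $c>0$, depending on $\kappa$, such that
\[
d_H(\Gamma_\bq(t),\Gamma_{\bq'}(t))\le c\int_0^t\|\bq(s)-\bq'(s)\|\,ds\le\tfrac12e^{2ct}\|\bq-\bq'\|_c,
\]
where $\|\bq\|_c=\max_te^{-2ct}\|\bq(t)\|$. The set $\mathcal K$ is complete for this norm.

Let $\mathcal T(\bq)$ be the set of continuous selections of $\Gamma_\bq$. It is a closed subset of $\mathcal K$, and it is non-empty by Michael's theorem. Let $\bp\in\mathcal T(\bq)$ and $\theta>\frac12\|\bq-\bq'\|_c$. The sets
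\[
\overline{\Gamma_{\bq'}(t)\cap\{\bx:\|\bx-\bp(t)\|<\theta e^{2ct}\}}
\]
are non-empty, closed and convex, and they are lower semicontinuous in $t$. A continuous selection $\bp'$ of them lies in $\mathcal T(\bq')$ and satisfies $\|\bp-\bp'\|_c\le\theta$. Thus $\mathcal T$ is a contraction with constant $\frac12$, and Nadler's theorem gives $\bq\in\mathcal T(\bq)$. By Lemma~\ref{lem:inv}, the curve $\by_\bq$ lies in $\M$. Hence $\bw_\bq=\by_\bq$, and this curve is a $\kappa$-solution.
\end{proof}

\subsection{Existence for the exact principle}

Since $\tau$ does not depend on $\kappa$, we can let $\kappa$ tend to $1$. The use of a measure of non-compactness in existence proofs of this kind goes back to Ambrosetti \cite{Ambrosetti}.

\begin{theorem}\label{thm:exact}
Assume \textup{(T)}, \textup{(A)}, \textup{(F)} and \textup{(G)}, and let $\bv_0\in\M$. There is $\tau>0$ for which the following statements hold.
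\begin{enumerate}
\item[(a)] There exists a $1$-solution on $[0,\tau]$.
\item[(b)] Let $\bv_n=\by_{\bq_n}$ be $\kappa_n$-solutions on $[0,\tau]$, with $\bq_n$ continuous and $\kappa_n\to1$. Then a subsequence converges uniformly to a $1$-solution.
\item[(c)] If $\X$ is strictly convex and $\bG=0$, every $1$-solution on $[0,\tau]$ is of class $C^1$ and satisfies \eqref{DF} for every $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:near}, (a) follows from (b). Let $\tau\le\tau_0$ satisfy \eqref{tau}, put $I=[0,\tau]$, and assume $\kappa_n\le2$. As long as a $2$-solution lies in $\B_{\rho_1}$ we have $\|\bq\|\le3M$, so by \eqref{tau} it cannot leave this ball on $I$. By continuity, $\bq_n(t)\in\cP^{\kappa_n}_{\bv_n(t)}(\bF(t,\bv_n(t)))$ for every $t$. Consider the bounded sets
\[
\mathcal V=\bigcup_n\bv_n(I),\qquad\mathcal Q=\bigcup_n\bq_n(I).
\]
Covering $\mathcal V$ by balls centred at points $\bw\in\mathcal V$, and using that each $\bF(I\times\{\bw\})$ is compact, we get $\chi(\bF(I\times\mathcal V))\le2\Lambda\chi(\mathcal V)$.

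Suppose that $0<\theta<\chi(\mathcal Q)$, and take a $\theta$-separated sequence $\bq_{n_j}(t_j)$. Each $\bq_n(I)$ is compact, so $n_j\to\infty$. Lemma~\ref{lem:chi} therefore applies to this sequence, and it bounds $\theta/2$ by a multiple of $\chi(\mathcal V)$. We obtain
\[
\chi(\mathcal Q)\le c\,\chi(\mathcal V),
\]
with $c$ depending only on $\gamma$, $\Lambda$ and $M$. On the other hand,
\[
\mathcal V\subset\bS(I)\bv_0+\tau\,\overline{\operatorname{conv}}\big(\bS(I)\mathcal Q\cup\{0\}\big).
\]
Every orbit segment $\bS(I)\bx$ is compact, and hence $\chi(\mathcal V)\le\tau\Lambda\chi(\mathcal Q)$. We now require also $c\Lambda\tau<1$. Then $\mathcal V$ and $\mathcal Q$ are relatively compact.

We have $\|\bv_n(t+h)-\bS(h)\bv_n(t)\|\le3\Lambda Mh$, and $\bS(h)\to id$ uniformly on $\mathcal V$. So the $\bv_n$ are equicontinuous, and a subsequence converges uniformly to a curve $\bv$ in $\M\cap\B_\rho$. By Proposition~\ref{prop:R} and Lemma~\ref{lem:lip}(a), there are $\varepsilon_n\to0$ such that for all $t$,
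\begin{equation}\label{convex}
\begin{aligned}
\|\bq_n(t)-Q(\bv(t))\bq_n(t)\|&\le\varepsilon_n,\\
\|\bq_n(t)-\bF(t,\bv(t))\|&\le\delta\big(\bv(t),\bF(t,\bv(t))\big)+\varepsilon_n.
\end{aligned}
\end{equation}
The functions with values in a fixed compact convex subset of $\X$ form a weakly compact subset of $L^1(I;\X)$ \cite{Diestel}. By Mazur's lemma, suitable convex combinations of the tails of $(\bq_n)$ therefore converge to some $\bq$, both in $L^1$ and almost everywhere. Since $\bq\mapsto\by_\bq$ is affine and continuous, $\bv=\by_\bq$. The inequalities \eqref{convex} are convex in $\bq_n(t)$, so they pass to the limit. Thus $\bv$ is a $1$-solution, which proves (b). Statement (c) follows from Corollary~\ref{cor:cont}.
\end{proof}

\begin{corollary}
Assume \textup{(T)}, \textup{(F)} and \textup{(G)}, and that $\|\bF(t,\bu)\|\le m(t)(1+\|\bu\|)$ for a continuous function $m$. Let $\kappa>1$, or let $\kappa=1$ and assume \textup{(A)}. Then each $\bv_0\in\M$ is the initial value of a $\kappa$-solution on an interval $[0,T)$ such that either $T=\infty$, or $\bv(t)$ converges to a point of $\overline\M\setminus\M$ as $t\to T$.
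\end{corollary}

\begin{proof}
Solutions can be concatenated, so Zorn's lemma gives a maximal one. Suppose $T<\infty$. The bound $\|\bq\|\le(1+\kappa)\|\bF(t,\bv)\|$ and Gronwall's lemma show that $\bq$ is bounded. Hence $\bv=\by_\bq$ has a limit at $T$. If the limit were in $\M$, Theorem~\ref{thm:near} or Theorem~\ref{thm:exact} would extend the solution.
\end{proof}

Uniqueness cannot be added to Theorem~\ref{thm:exact}, even for $2\times2$ matrices and a constant field.

\begin{example}
Let $\X=\ell^p(\{1,2\}^2)$ with $2<p<\infty$, and put $p'=p/(p-1)$. Take $\rr=(1,1)$, $\bG=0$ and $\bF=(0,1)\otimes(0,1)$. For $a\ge0$ let
\[
\bv=(1+a^{p'})^{-1/p'}\,(1,a)\otimes(1,a).
\]
The space $\Z(\bv)$ is the hyperplane annihilated by $(-a,1)\otimes(-a,1)$. Therefore
\[
\cP_\bv(\bF)=\bF-(1+a^{p'})^{-2}\,(-a^{p'-1},1)\otimes(-a^{p'-1},1).
\]
A comparison of entries shows that \eqref{DF} holds if $\dot a=a^{p'-1}(1+a^{p'})^{-1/p}$. Since $0<p'-1<1$, a solution of this scalar equation may leave $a=0$ at any time.
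\end{example}

\subsection{Quasi-optimality}

Although they need not be unique, all $\kappa$-solutions obey the same error bound. For a quasi-optimality result in the Frobenius norm, see \cite{KL1}. Let $\bu$ be the mild solution of \eqref{full}. For $\bp\in L^1(0,\tau;\X)$ put
\[
E(\bp)=\int_0^\tau\|\bp(t)-\bF(t,\bu(t))\|\,dt .
\]
If $\bG=0$, this is the $L^1$-norm of $\dot\by_\bp-\dot\bu$. In general, for $t\le\tau\le\tau_0$,
\begin{equation}\label{errE}
\|\by_\bp(t)-\bu(t)\|\le\Lambda\big(\|\bv_0-\bu_0\|+E(\bp)\big).
\end{equation}

\begin{theorem}\label{thm:quasi}
Assume \textup{(T)}, \textup{(F)} and \textup{(G)}, and let $\bv_0\in\M$ and $\kappa\ge1$. There are $c,\tau_1,\rho_2>0$ such that, for $\tau\le\tau_1$ and $\bu_0\in\B_{\rho_2}$, every $\kappa$-solution $\bv=\by_\bq$ on $[0,\tau]$ satisfies
\[
E(\bq)\le(\kappa+c\tau)\inf_{\bp\ \mathrm{admissible}}E(\bp)+c\tau\|\bv_0-\bu_0\|.
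\]
\end{theorem}

\begin{proof}
For small $\tau_1$ and $\rho_2$, the solution $\bu$ exists on $[0,\tau]$, and both $\bu$ and $\bv$ stay in $\B_{\rho/2}$. Since $E(\bq)\le(\kappa+2)M\tau$, we can also arrange that
\[
\Delta:=\Lambda\big(\|\bv_0-\bu_0\|+E(\bq)\big)\le\rho/2.
\]
It is enough to consider admissible $\bp$ with $E(\bp)\le E(\bq)$. By \eqref{errE}, both $\bv$ and $\bw=\by_\bp$ are then within $\Delta$ of $\bu$, and so $\bw$ stays in $\B_\rho$. Lemma~\ref{lem:lip}(a) gives, almost everywhere,
\[
\|\bq-\bF(t,\bu)\|\le\kappa\,\delta(\bv,\bF(t,\bv))+\Lambda\Delta\le\kappa\,\delta(\bw,\bF(t,\bu))+c'\Delta\le\kappa\|\bp-\bF(t,\bu)\|+c'\Delta,
\]
where $c'$ depends only on $\kappa$, $\Lambda$ and $M$. Integration gives $E(\bq)\le\kappa E(\bp)+c'\tau\Delta$. For $c'\Lambda\tau\le\frac12$, the multiple of $E(\bq)$ on the right can be absorbed into the left.
\end{proof}

\section{The Dirac--Frenkel variational principle in $L^p$}\label{sec:Lp}

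We now show that Theorem~\ref{thm:near} fails for $\kappa=1$. The construction has two ingredients. The metric projection in $L^p$ can amplify a perturbation of size $\sigma$ to size $\sigma^{1-1/m}$. Also, a nonlinearity applied pointwise to a Gaussian variable acts on its Gaussian coefficients as multiplication by a scalar. Combined with a shift of the coefficients, these facts reduce \eqref{DF} to an equation in $\ell^2$ without solutions. The idea of driving a solution through infinitely many coordinates comes from the counterexamples to Peano's theorem \cite{Yorke,Godunov}. Here the vector field is linear, and all the irregularity has to come from the projection.

\subsection{An equation in $\ell^2$ without solutions}

Let $(e_n)_{n\ge0}$ be the standard basis of $\ell^2$, and let $\Sigma$ be the shift $\Sigma e_n=e_{n+1}$.

\begin{lemma}\label{lem:ode}
Let $k,m\ge1$ and $k+m<N<\nu$. There do not exist $\tau>0$, a continuous $\lambda:(0,\tau]\to[1,\infty)$ and an absolutely continuous $x:[0,\tau]\to\ell^2$ with $x(0)=0$ such that, with $\eta(t)=\Sigma x(t)+t^Ne_0$,
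\begin{equation}\label{ode}
\|\dot x(t)-\lambda(t)\eta(t)\|\lesssim t^\nu,\qquad\lambda(t)\gtrsim\big(t^k/\|\eta(t)\|\big)^{1/m}
\end{equation}
for almost every $t$.
\end{lemma}

\begin{proof}
Suppose that they exist. Put $r=\dot x-\lambda\eta$ and $b=N/(k+m)>1$. Choose $\zeta\in(0,1)$ with $\zeta b>1$ and $\zeta\nu>N$, and let $\theta=(1-\zeta)/2$. After decreasing $\tau$, we have $\|r(t)\|\le\theta\lambda(t)t^N$. Define $\Theta(t)=\int_t^\tau\lambda$ and
\[
y_n(t)=\int_0^t\frac{(\Theta(s)-\Theta(t))^n}{n!}\,\lambda(s)s^N\,ds\in[0,\infty].
\]
By Tonelli's theorem, $y_{n+1}(t)=\int_0^t\lambda y_n$.

\emph{Step 1: a first bound for $\Theta$.} We claim that each $y_n$ is finite and that
\begin{equation}\label{ind}
|x_n-y_n|\le\theta(y_0+\dots+y_n).
\end{equation}
For $n=0$ this follows from $\dot x_0=\lambda t^N+r_0$. If the claim holds up to $n$, then
\[
(1-\theta)\lambda y_n\le\lambda x_n+\theta\lambda(y_0+\dots+y_{n-1}).
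\]
The right-hand side is integrable, because $\lambda x_n=\dot x_{n+1}-r_{n+1}$ and $y_1,\dots,y_n$ are finite. So $y_{n+1}$ is finite. The identity $x_{n+1}-y_{n+1}=\int_0^t(\lambda(x_n-y_n)+r_{n+1})$ then gives \eqref{ind} for $n+1$.

Multiply \eqref{ind} by $\zeta^n$, sum over $n\le n_0$, and use $\theta/(1-\zeta)=\frac12$. Letting $n_0\to\infty$, we find
\[
\int_0^\tau e^{\zeta\Theta(s)}\lambda(s)s^N\,ds=\sum_n\zeta^ny_n(\tau)\le2\sum_n\zeta^n|x_n(\tau)|<\infty.
\]
The part of this integral over $(t,\tau)$ is at least $t^N(e^{\zeta\Theta(t)}-1)/\zeta$. Hence
\begin{equation}\label{first}
t^N\lesssim e^{-\zeta\Theta(t)}.
\end{equation}

\emph{Step 2: a bound for $x$.} By \eqref{first} and $\zeta\nu>N$, the function $e^{\Theta}\|r\|$ is essentially bounded. So the integral
\[
\tilde x(t)=\int_0^t\exp\big((\Theta(s)-\Theta(t))\Sigma\big)\,r(s)\,ds
\]
converges in $\ell^2$, and
\begin{equation}\label{rem}
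\|\tilde x(t)\|\le e^{-\Theta(t)}\int_0^te^{\Theta(s)}\|r(s)\|\,ds\lesssim e^{-\Theta(t)}.
\end{equation}
By Fubini's theorem, $\tilde x_0=\int_0^tr_0$ and $\tilde x_{n+1}=\int_0^t(\lambda\tilde x_n+r_{n+1})$. The differences $x_n-y_n$ obey the same recursion. Thus $y=(y_n)_{n\ge0}$ equals $x-\tilde x$ and takes values in $\ell^2$.

The binomial formula gives $y_n(\tau)\ge\sum_{j\le n}\frac{\Theta(t)^j}{j!}y_{n-j}(t)$, and all the terms are non-negative. Squaring, summing over $n$ and using the Cauchy--Schwarz inequality, we obtain
\[
\|y(\tau)\|^2\ge\|y(t)\|^2\sum_{j\ge0}\Big(\frac{\Theta(t)^j}{j!}\Big)^2\ge(1-\zeta^2)\,e^{2\zeta\Theta(t)}\|y(t)\|^2.
\]
Together with \eqref{first} and \eqref{rem}, this yields $\|\eta(t)\|\lesssim e^{-\zeta\Theta(t)}$.

\emph{Step 3: a better bound for $\Theta$.} By Step 2 and \eqref{ode},
\[
\frac d{dt}e^{-\zeta\Theta/m}=\frac\zeta m\,\lambda\,e^{-\zeta\Theta/m}\gtrsim t^{k/m}.
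\]
Integration gives $t^{k+m}\lesssim e^{-\zeta\Theta(t)}$, that is, $t^N\lesssim e^{-\zeta b\Theta(t)}$. Since $\zeta b>1$,
\[
W(t):=\int_0^te^{\Theta(s)}\lambda(s)s^N\,ds\lesssim\int_0^\infty e^{(1-\zeta b)u}\,du<\infty .
\]
In particular $W(t)\to0$ as $t\to0$.

\emph{Step 4: the contradiction.} The positive function $Y=e^{-\Theta}W=\sum_ny_n$ satisfies $\dot Y=\lambda(Y+t^N)$ on $(0,\tau]$. We have $\|y\|\le Y$, and the first inequality in \eqref{rem} gives $\|\tilde x\|\le\theta Y$. Hence $\|\eta\|\le2(Y+t^N)$, and \eqref{ode} gives $\dot Y\gtrsim t^{k/m}Y^{1-1/m}$. Integrating, we get $Y\gtrsim t^{k+m}$, that is, $t^N\lesssim Y^b$. Since $\lambda\le\dot Y/Y$, it follows that
\[
\frac{\dot W}{W}=\frac{\lambda t^N}{Y}\lesssim Y^{b-2}\dot Y .
\]
The integral of $Y^{b-2}\dot Y$ over $(0,\tau)$ is at most $Y(\tau)^{b-1}/(b-1)$. So $\log W$ is bounded below, which contradicts Step 3.
\end{proof}

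\subsection{The metric projection in $L^p$}

From now on $1<p<\infty$ and $p\ne2$. We put $p'=p/(p-1)$ and $\bar p=\max(p,p')$, and we take $V_\alpha=L^p(0,1)$ and $\X=L^p((0,1)^d)$. This space is uniformly convex, so $\cP_\bv$ is single-valued. The first lemma is the usual H\"older estimate that follows from uniform convexity.

\begin{lemma}\label{lem:holder}
In the situation of Lemma~\ref{lem:lip},
\[
\|\cP_\bv(\ff)-\cP_\bw(\bg)\|\lesssim M^{1-1/\bar p}\varepsilon^{1/\bar p},
\]
with a constant depending only on $p$ and $\Lambda\rho$.
\end{lemma}

\begin{proof}
Clarkson's inequalities imply $\|\frac{\bx+\by}2\|^{\bar p}+\|\frac{\bx-\by}2\|^{\bar p}\le\max(\|\bx\|,\|\by\|)^{\bar p}$. Let $\bq_1=Q(\bw)\cP_\bv(\ff)$ and $\delta=\delta(\bw,\bg)\le M$. Apply the inequality to $\bx=\bg-\bq_1$ and $\by=\bg-\cP_\bw(\bg)$, whose midpoint has norm at least $\delta$. By Lemma~\ref{lem:lip}(b) and $\varepsilon\lesssim M$,
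\[
2^{-\bar p}\|\bq_1-\cP_\bw(\bg)\|^{\bar p}\le(\delta+3\varepsilon)^{\bar p}-\delta^{\bar p}\lesssim M^{\bar p-1}\varepsilon .
\]
Since also $\|\bq_1-\cP_\bv(\ff)\|\le\varepsilon$, the lemma follows.
\end{proof}

We also need an estimate in the opposite direction. Partition $\bI=(0,1)^{d-1}$ into finitely many boxes, and let $U\ne\{0\}$ be a linear space of functions which are constant on each box. Choose one of the boxes, $B$, and a function $u_*\in U$ equal to $1$ on $B$. For $f\in L^p(\bI)$, let $\pi(f)$ be the value on $B$ of the best approximation of $f$ from $U$. The function $\pi$ is continuous and homogeneous, and $|\pi(f)|\lesssim\|f\|_p$.

\begin{lemma}\label{lem:amp}
Let $m=2+2p/|p-2|$. There are $z,h\in L^p((0,1)\times\bI)$ such that
\[
\psi(\sigma)=\int_0^1\pi\big(z(a,\cdot)+\sigma h(a,\cdot)\big)\,da
\]
is continuous on $\R$ and satisfies $|\psi(\sigma)|\lesssim1+|\sigma|$ and $\sigma\psi(\sigma)\ge0$. Moreover, $|\psi(\sigma)|\gtrsim|\sigma|^{1-1/m}$ for small $|\sigma|$.
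\end{lemma}

\begin{proof}
For $0<\epsilon<1$, cut $B$ across its first coordinate into an initial slab $E_\epsilon$, of measure $\epsilon|B|$, and the rest. Cut each of these two slabs, and each of the other boxes, into two equal halves in the same direction. Let $\varsigma_\epsilon$ be $1$ on the first halves and $-1$ on the second halves. Put
\[
z_\epsilon=\varsigma_\epsilon1_{E_\epsilon}\quad\text{if }p>2,\qquad z_\epsilon=\varsigma_\epsilon1_{\bI\setminus E_\epsilon}\quad\text{if }p<2.
\]
The function $J(t)=\frac12(|1+t|^p+|1-t|^p)-1$ is even, strictly increasing on $[0,\infty)$, and comparable to $t^2$ for $|t|\le1$. Let $(J_1,J_2)=(J,|\cdot|^p)$ if $p>2$, and $(J_1,J_2)=(|\cdot|^p,J)$ if $p<2$. In both cases,
\[
J_1(t)\gtrsim|t|^{\min(p,2)},\qquad J_2(t)\lesssim|t|^{\max(p,2)}\qquad(|t|\le1).
\]
If $u\in U$ has the value $u_B$ on $B$, then
\[
\|z_\epsilon+\sigma1_{E_\epsilon}-u\|_p^p=\|z_\epsilon\|_p^p+\epsilon|B|\,J_1(\sigma-u_B)+\int_{\bI\setminus E_\epsilon}J_2(u).
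\]
Let $c=\pi(z_\epsilon+\sigma1_{E_\epsilon})$. Comparing the minimiser with $u=0$ gives $|\sigma-c|\le|\sigma|$, and so $\sigma c\ge0$. Comparing it with $u=\sigma u_*$ gives
\[
\epsilon\,|\sigma-c|^{\min(p,2)}\lesssim|\sigma|^{\max(p,2)}\qquad\text{for }|\sigma|\le1/\|u_*\|_\infty .
\]
Hence there is $c_1>0$, independent of $\epsilon$, such that
\begin{equation}\label{gain}
|c|\ge|\sigma|/2\qquad\text{whenever }|\sigma|\le c_1\epsilon^{1/|p-2|}.
\end{equation}

Now let $\epsilon(a)=a^{2p}$, and define $z(a,\cdot)=z_{\epsilon(a)}$ and $h(a,\cdot)=a^{-2}1_{E_{\epsilon(a)}}$. Both have norm at most $1$ in $L^p(\bI)$ for every $a$. This gives the growth bound for $\psi$ and, by dominated convergence, its continuity. The sign condition holds for each $a$ separately. By \eqref{gain}, the integrand defining $\psi(\sigma)$ has modulus at least $|\sigma|/(2a^2)$ for $a\ge a_0:=(|\sigma|/c_1)^{1/m}$. If $0<a_0\le\frac12$, we conclude that $|\psi(\sigma)|\ge|\sigma|/(4a_0)$.
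\end{proof}

\subsection{A linear equation whose reduced model has no solution}

\begin{theorem}\label{thm:none}
Let $d\ge2$, $1<p<\infty$ and $p\ne2$. Let $\M\subset\X=L^p((0,1)^d)$ be as in Definition~\ref{def:M}, for instance the Tucker manifold of any admissible non-zero rank. There are $\bA\in\mathcal L(\X,\X)$ and $\bv_0\in\M$ such that, for every $\tau>0$, no absolutely continuous curve $\bv:[0,\tau]\to\X$ with values in $\M$ satisfies
\begin{equation}\label{linDF}
\dot\bv(t)=\cP_{\bv(t)}(\bA\bv(t))\quad\text{almost everywhere},\qquad\bv(0)=\bv_0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $m$ be as in Lemma~\ref{lem:amp}. Taking $k$ large, we can choose positive integers $k$ and $N$ with
\[
k+m<N<\nu:=k+k/\bar p^{\,2}.
\]

\emph{Step 1: the measure space.} Let $\Omega$ be the disjoint union of $\Omega_0=(0,1)$ and $\Omega_1=(0,1)\times\R^{\mathbb N_0}$. The intervals carry Lebesgue measure, and the coordinates $\omega_n$ of $\R^{\mathbb N_0}$ are independent standard Gaussian variables. After normalisation, $\Omega$ is an atomless standard probability space, and so it is isomorphic to $(0,1)$. A constant factor in the norm does not change metric projections. We may therefore take $V_1=L^p(\Omega)$ and $\X=L^p(\Omega\times\bI)$.

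\emph{Step 2: a reference curve.} Fix $C\in\mathcal C$, and fix injective maps $L_2,\dots,L_d$ whose ranges consist of step functions. Applying $\bigotimes_{\beta\ge2}L_\beta$ to the rows of $\mathcal M_1(C)$ gives linearly independent functions $U_1,\dots,U_{r_1}$ on $\bI$. They are constant on the boxes of a finite partition. Let $U$ be their span, and let $B$, $\pi$, $z$, $h$ and $\psi$ be the objects associated with $U$ in Lemma~\ref{lem:amp}.

Let $b_0,\dots,b_N,b_2',\dots,b_{r_1}'$ be the indicator functions of disjoint intervals in $\Omega_0$. Put
\[
\bw(t)=\Big(\sum_{j=0}^Nt^jb_j\Big)\otimes U_1+\sum_{i=2}^{r_1}b_i'\otimes U_i\in\M,\qquad\bv_0=\bw(0).
\]
Let $\varphi_j\in V_1^*$ be the mean value over the support of $b_j$, and choose $\varphi\in L^p(\bI)^*$ with $\varphi(U_1)=1$. Define
\[
\phi_j=\varphi_j\otimes\varphi\in\X^*,\qquad\bA_0=\Big(\sum_{j=1}^Nj\,\varphi_{j-1}(\cdot)\,b_j\Big)\otimes id\in\mathcal L(\X,\X).
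\]
Then
\begin{equation}\label{clock}
\dot\bw=\bA_0\bw,\qquad\phi_j(\bw(t))=t^j,\qquad\phi_j\circ\bA_0=j\,\phi_{j-1}\qquad(0\le j\le N),
\end{equation}
where $\phi_{-1}=0$. Since $\bA_0$ acts on the first factor only, \eqref{tangent} shows that $\bA_0\bv\in\Z(\bv)$ for every $\bv\in\M$.

By \eqref{tangent}, the restriction to $\Omega_1\times\bI$ of any element of $\Z(\bw(t))$ lies in $L^p(\Omega_1)\otimes U$. Conversely, this space, extended by zero, is contained in $\Z(\bw(t))$. This gives the following description of the metric projection.
\begin{enumerate}
\item[(P)] If $\ff$ vanishes on $\Omega_0\times\bI$, so does $\cP_{\bw(t)}(\ff)$. Over almost every point of $\Omega_1$, it is the best approximation from $U$ of the corresponding section of $\ff$.
\end{enumerate}

\emph{Step 3: the operator.} For $\eta\in\ell^2$ put $g_\eta=\sum_n\eta_n\omega_n$. This is a centred Gaussian variable with variance $\|\eta\|^2$, so its norms in $L^p$ and $L^{p'}$ are fixed multiples of $\|\eta\|$. Define $\mathbf z\in\X$ and $H:\ell^2\to\X$ by
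\[
\mathbf z(a,\omega,y)=z(a,y),\qquad(H\eta)(a,\omega,y)=g_\eta(\omega)\,h(a,y)\qquad\text{on }\Omega_1\times\bI,
\]
and by zero on $\Omega_0\times\bI$. Define also
\[
\xi(\bu)=\Big(\frac1{|B|}\int_{\Omega_1\times B}\omega_n\,\bu\Big)_{n\ge0}.
\]
The map $H$ is bounded. By H\"older's inequality and duality, $\xi:\X\to\ell^2$ is bounded too. Note that $\xi\circ\bA_0=0$ and $\xi(\bw(t))=0$. We set
\[
\bA=\bA_0+\bA_1,\qquad\bA_1\bu=\phi_k(\bu)\,\mathbf z+H\big(\Sigma\xi(\bu)+\phi_N(\bu)e_0\big).
\]

\emph{Step 4: reduction to the reference curve.} Suppose that $\bv$ solves \eqref{linDF}. Decreasing $\tau$, we may assume that $\tau\le1$ and that $\bv$ and $\bw$ stay in $\B_\rho$. Since $\bA_0\bv$ is tangent,
\begin{equation}\label{split}
\dot\bv=\bA_0\bv+\cP_\bv(\bA_1\bv).
\end{equation}
We have $\bA_1\bw=t^k\mathbf z+t^NHe_0$ and $\|\cP_\bv(\ff)\|\le2\|\ff\|$. Thus $\|\dot\bv-\dot\bw\|\lesssim\|\bv-\bw\|+t^k$, and Gronwall's lemma gives
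\begin{equation}\label{close}
\|\bv-\bw\|\lesssim t^{k+1},\qquad\|\bA_1\bv\|\lesssim t^k.
\end{equation}
Lemma~\ref{lem:holder}, with $M$ a multiple of $t^k$, now yields
\[
\|\cP_\bv(\bA_1\bv)-\cP_\bw(\bA_1\bv)\|\lesssim t^{k+k/\bar p}.
\]
By (P), each $\phi_j$ vanishes on $\cP_\bw(\bA_1\bv)$. So \eqref{clock} and \eqref{split} give $\frac d{dt}\phi_j(\bv)=j\phi_{j-1}(\bv)+O(t^{k+k/\bar p})$. By induction on $j$,
\[
\phi_j(\bv(t))=t^j+O(t^{k+k/\bar p})\qquad(0\le j\le N).
\]
Put
\[
x=\xi(\bv),\qquad\eta=\Sigma x+t^Ne_0,\qquad\ff=t^k\mathbf z+H\eta .
\]
Then $\|\bA_1\bv-\ff\|\lesssim t^{k+k/\bar p}$. A second application of Lemma~\ref{lem:holder}, with $\varepsilon\lesssim t^{k+k/\bar p}$, gives $\|\cP_\bv(\bA_1\bv)-\cP_\bw(\ff)\|\lesssim t^\nu$. Applying $\xi$ to \eqref{split}, we obtain
\begin{equation}\label{xeq}
\|\dot x-\xi(\cP_\bw(\ff))\|\lesssim t^\nu,\qquad x(0)=0.
\end{equation}

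\emph{Step 5: the Gaussian coefficients.} Since $\Sigma x$ is orthogonal to $e_0$, we have $\|\eta\|\ge t^N$. By \eqref{close}, $\|\eta\|\lesssim t^{k+1}$. So $\sigma(t)=\|\eta(t)\|/t^k$ is positive and continuous for $t>0$, and it tends to $0$ with $t$. By (P) and the homogeneity of $\pi$,
\[
\xi(\cP_\bw(\ff))_n=t^k\,\mathbb E\big[\omega_n\,\psi(g_\eta/t^k)\big].
\]
The variable $\omega_n-\eta_ng_\eta/\|\eta\|^2$ is centred and independent of $g_\eta$. Hence, with $g$ a standard Gaussian variable,
\[
\xi(\cP_\bw(\ff))=\lambda\eta,\qquad\lambda(t)=\sigma(t)^{-1}\,\mathbb E\big[g\,\psi(\sigma(t)g)\big].
\]
By Lemma~\ref{lem:amp}, $\lambda$ is continuous for $t>0$ and the integrand is non-negative. Restricting the expectation to $1\le|g|\le2$, we get $\lambda\gtrsim\sigma^{-1/m}$ for small $t$. In particular $\lambda\ge1$ after a last decrease of $\tau$. Together with \eqref{xeq}, this is the system \eqref{ode}, which Lemma~\ref{lem:ode} excludes.
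\end{proof}

Combining this with Theorem~\ref{thm:exact} and Example~\ref{ex:A}, we obtain the following classification.

\begin{corollary}
Let $1<p<\infty$ and $0\le s<1$. Let $\X=W^{s,p}((0,1)^d)$, normed as in Example~\ref{ex:T}, where $W^{0,p}=L^p$, and let $\M$ be as in Definition~\ref{def:M}. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Equation \eqref{DF} has a local $C^1$ solution for every $\bF$ with \textup{(F)} and every $\bv_0\in\M$.
\item[(b)] Equation \eqref{linDF} has a local absolutely continuous solution for every $\bA\in\mathcal L(\X,\X)$ and every $\bv_0\in\M$.
\item[(c)] $s>0$ or $p=2$.
\end{enumerate}
\end{corollary}

\subsection{Concluding remarks}

Theorem~\ref{thm:none} does not contradict the variational characterisations in \cite{FHN}, which describe a solution when there is one. It shows that uniform convexity and uniform smoothness do not guarantee existence. Example~\ref{ex:A}(b) with $p=1$ shows that reflexivity and strict convexity are not necessary for it either.

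The constants in Theorems~\ref{thm:near}, \ref{thm:exact} and \ref{thm:quasi} depend on $\bv_0$ through the pseudo-inverses in \eqref{R}, and we claim no uniformity near tensors of lower rank. We have not determined how close (A) is to being necessary. In particular, we leave open the solvability of the exact principle in $W^{1,p}$ for $p\ne2$. The model based on the generalised projection of \cite[Section 5.1]{FHN} is not treated here.

\begin{thebibliography}{99}
\small

\bibitem{Ambrosetti} A. Ambrosetti, Un teorema di esistenza per le equazioni differenziali negli spazi di Banach, \emph{Rend. Sem. Mat. Univ. Padova} 39 (1967), 349--361.

\bibitem{BEKU} M. Bachmayr, H. Eisenmann, E. Kieri and A. Uschmajew, Existence of dynamical low-rank approximations to parabolic problems, arXiv:2002.12197.

\bibitem{BEU} M. Bachmayr, H. Eisenmann and A. Uschmajew, Dynamical low-rank tensor approximations to high-dimensional parabolic problems: existence and convergence of spatial discretizations, arXiv:2308.16720.

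\bibitem{BCMT} C. Bardos, I. Catto, N. Mauser and S. Trabelsi, Setting and analysis of the multi-configuration time-dependent Hartree--Fock equations, \emph{Arch. Ration. Mech. Anal.} 198 (2010), 273--330.

\bibitem{Brezis} H. Brezis, On a characterization of flow-invariant sets, \emph{Comm. Pure Appl. Math.} 23 (1970), 261--263.

\bibitem{BL} H. Brezis and E. Lieb, A relation between pointwise convergence of functions and convergence of functionals, \emph{Proc. Amer. Math. Soc.} 88 (1983), 486--490.

\bibitem{CC} C. F. Caiafa and A. Cichocki, Generalizing the column--row matrix decomposition to multi-way arrays, \emph{Linear Algebra Appl.} 433 (2010), 557--573.

\bibitem{Dektor} A. Dektor, Collocation methods for nonlinear differential equations on low-rank manifolds, arXiv:2402.18721.

\bibitem{Diestel} J. Diestel, Remarks on weak compactness in $L_1(\mu,X)$, \emph{Glasgow Math. J.} 18 (1977), 87--91.

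\bibitem{FHN} A. Falc\'o, W. Hackbusch and A. Nouy, On the Dirac--Frenkel variational principle on tensor Banach spaces, \emph{Found. Comput. Math.} 19 (2019), 159--204; arXiv:1610.09865.

\bibitem{FHN2} A. Falc\'o, W. Hackbusch and A. Nouy, Geometry of tree-based tensor formats in tensor Banach spaces, arXiv:2011.08466.

\bibitem{Filippov} A. F. Filippov, Classical solutions of differential equations with multi-valued right-hand side, \emph{SIAM J. Control} 5 (1967), 609--621.

\bibitem{Godunov} A. N. Godunov, Peano's theorem in an infinite-dimensional Hilbert space is false even in a weakened formulation, \emph{Math. Notes} 15 (1974), 273--279.

\bibitem{HK} R. Holmes and B. Kripke, Smoothness of approximation, \emph{Michigan Math. J.} 15 (1968), 225--248.

\bibitem{KW} N. J. Kalton and D. Werner, Property $(M)$, $M$-ideals, and almost isometric structure of Banach spaces, \emph{J. Reine Angew. Math.} 461 (1995), 137--178.

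\bibitem{KN} Y. Kazashi and F. Nobile, Existence of dynamical low rank approximations for random semi-linear evolutionary equations on the maximal interval, arXiv:2002.02356.

\bibitem{KNZ} Y. Kazashi, F. Nobile and F. Zoccolan, Existence of dynamical low-rank approximation for SDEs with locally Lipschitz coefficients, arXiv:2609.20307.

\bibitem{KL1} O. Koch and C. Lubich, Dynamical low-rank approximation, \emph{SIAM J. Matrix Anal. Appl.} 29 (2007), 434--454.

\bibitem{KL2} O. Koch and C. Lubich, Regularity of the multi-configuration time-dependent Hartree approximation in quantum molecular dynamics, \emph{M2AN Math. Model. Numer. Anal.} 41 (2007), 315--331.

\bibitem{Michael} E. Michael, Continuous selections I, \emph{Ann. of Math.} 63 (1956), 361--382.

\bibitem{Nadler} S. B. Nadler, Multi-valued contraction mappings, \emph{Pacific J. Math.} 30 (1969), 475--488.

\bibitem{Triebel} H. Triebel, \emph{Theory of Function Spaces}, Birkh\"auser, Basel, 1983.

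\bibitem{UV} A. Uschmajew and B. Vandereycken, The geometry of algorithms using hierarchical tensors, \emph{Linear Algebra Appl.} 439 (2013), 133--166.

\bibitem{Yorke} J. A. Yorke, A continuous differential equation in Hilbert space without existence, \emph{Funkcial. Ekvac.} 13 (1970), 19--21.

\end{thebibliography}

\end{document}
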